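# Parameter recovery in elliptical mixtures: explicit rates for every baseline density in dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of at most $k$ elliptical distributions on $\mathbb R^d$, with $k,d\ge2$ fixed. Each component has its own unknown center $\mu$, shape matrix $V$ and scale, all in a fixed compact set. The spherical baseline density is known, or depends analytically on a further unknown finite-dimensional parameter. Weights may vanish and components may merge.

With no smoothness, moment or identifiability condition on the baseline, a smoothed $\mathbb L^2$ contrast estimates the law of $(\mu,V)$ at rate $n^{-1/(2r)}$, where $r=(k+1)(2k-1)$. The loss is the Wasserstein distance built on $\|\mu-\mu'\|+\|V-V'\|^{1/2}$. Under an explicit non-Gaussianity condition, the exponent improves to $r=4k-2$, and the centers converge polynomially faster than the Gaussian minimax rate. The exponent $4k-2$ is optimal when a $\chi^2$-type integral is finite. This covers Student mixtures with unknown, component-specific degrees of freedom. For a known baseline we also obtain an explicit rate for the whole mixing distribution.

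**Keywords:** elliptical mixture, $\mathbb L^2$ contrast, minimax rate, Wasserstein distance, weak identifiability.

## 1. Introduction

The density of a finite mixture is usually much easier to estimate than its parameters. Passing from one to the other requires an inequality
$$
W(G,G')^{r}\le C\,\|f_G-f_{G'}\|,\tag{1.1}
$$
where $G,G'$ are mixing distributions, $f_G,f_{G'}$ are their densities and $W$ is a transportation distance. The exponent $r$ measures how far nearby components can cancel one another.

For location mixtures this exponent is well understood. After the work of Chen [3], Heinrich and Kahn [10] obtained the rate $n^{-1/(4k-2)}$ under strong identifiability, that is, linear independence of the derivatives of the components. See [19, 6] for Gaussian components and [11, 18] for multivariate parameters. Gadat, Kahn, Marteau and Maugis-Rabusseau [8] studied the contamination model $(1-\lambda)\phi+\lambda\phi(\cdot-\mu)$. They proved (1.1) with $r=2$ for every sufficiently regular $\phi$, uniformly as $\lambda$ and $\mu$ degenerate. Their exponent does not depend on $\phi$, and no identifiability condition has to be checked.

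In applications, each component usually has its own scatter matrix $\Sigma$, and the components are often not Gaussian [16]. Linear independence of all second derivatives then fails for every elliptical family, because
$$4\,\partial_{\Sigma_{11}}\partial_{\Sigma_{22}}f=\partial_{\Sigma_{12}}^2f.$$
Further relations appear when the baseline solves a differential equation, as the Gaussian, Student and Laplace densities do.

The Gaussian case has been treated through the heat equation [14, 9, 12, 5]. Its minimax rates are $n^{-1/(8k-4)}$ for the law of the means and $n^{-1/(4k-2)}$ for the law of the covariances; see [15] and also [20]. For other elliptical families, Holzmann, Munk and Gneiting [13] give sufficient conditions for identifiability. Belkin and Sinha [1] obtain polynomial sample complexity, with an unspecified exponent, for families with polynomial moments.

We ask whether the two features of [8] noted above survive when the scatter matrices are unknown. On the line they do not: the uniform law on $[-1,1]$ is a mixture of the uniform laws on $[-1,0]$ and $[0,1]$. We show that they do in every dimension $d\ge2$.

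Write $\Sigma=\sigma V$ with $\det V=1$. Let $W_\rho$ be the quadratic Wasserstein distance between the laws of $(\mu,V)$, for the metric $\rho=\|\mu-\mu'\|+\|V-V'\|^{1/2}$. For **every** spherical baseline density, and all mixtures of at most $k$ components with bounded parameters, we prove
$$
W_\rho(G,G')^{(k+1)(2k-1)}\le C\,\|f_G-f_{G'}\|_1 .\tag{1.2}
$$
Under the non-Gaussianity condition $(\mathbf H_{NG})$ of Section 3.1, we prove
$$
W_\rho(G,G')^{4k-2}\le C\,\|f_G-f_{G'}\|_1 .\tag{1.3}
$$
This condition holds for Student, Laplace and non-Gaussian stable baselines, and for all compactly supported ones. The resulting rate is minimax optimal under an additional regularity condition $(\mathbf H_D)$. Both inequalities persist when each component has further unknown radial parameters, provided these enter analytically. Under $(\mathbf H_{NG})$, the centers are moreover strictly easier to estimate than in a Gaussian mixture.

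The proof expands the characteristic function in angular Fourier modes. To leading order, a small displacement of a component multiplies the generating series of these modes by $\exp(zt+wt^2\partial_u)$, where $u$ is the squared frequency. This is a Gaussian generating function whose diffusion constant has been replaced by the operator $\partial_u$. Under $(\mathbf H_{NG})$ that operator behaves like an indeterminate, and the cancellations can be counted by letting it tend to zero.

Section 2 defines the model and the estimator. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope. The upper bounds are proved in Section 6, with auxiliary results in Appendices A and B. Appendix C proves the lower bounds.

**Notation.** Vectors and matrices carry the Euclidean norm $\|\cdot\|$. Constants in $\lesssim$ may depend on $k$, $d$, the parameter set and the baseline family. We write $\mathcal D'$ for the complex distributions on $(0,\infty)$. An *exponential polynomial* is a finite sum $\sum_lP_l(u)e^{a_lu}$, with polynomials $P_l$ and $a_l\in\mathbb C$.

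## 2. A preliminary result on $\mathbb L^2$ estimation

### 2.1. Statistical setting

Fix $d\ge2$, $k\ge2$, $M>1$ and a compact box $T\subset\mathbb R^q$. A known baseline corresponds to $T$ being a single point. For $\tau\in T$, let $Z_\tau$ have a spherically symmetric density $\phi_\tau$, with characteristic function $\psi_\tau(\|\xi\|^2)$.

Let $\Theta$ be the set of $\theta=(\mu,V,\sigma,\tau)$ such that $\|\mu\|\le M$, $\sigma\in[1/M,M]$, $\tau\in T$, and $V$ is symmetric with determinant one and eigenvalues in $[1/M,M]$. Let $f_\theta$ be the density of $\mu+(\sigma V)^{1/2}Z_\tau$. Its characteristic function is
$$
e^{\mathrm i\mu\cdot\xi}\,\psi_\tau(\sigma\,\xi^\top V\xi).
$$
Let $\mathcal G_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms, and put $f_G=\int f_\theta\,dG(\theta)$. We observe independent $X_1,\dots,X_n$ with density $f_{G^\star}$, where $G^\star\in\mathcal G_k$.

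We use four losses:

- $W_\rho$ is the Wasserstein distance of order 2 between the laws of $(\mu,V)$, for the metric $\rho$.
- $W_{\rm cen}$ is the Euclidean Wasserstein distance of order 2 between the laws of $\mu$.
- $W_{\rm sh}$ is the Euclidean Wasserstein distance of order 1 between the laws of $V$.
- $W_1$ is the Euclidean Wasserstein distance of order 1 between the full mixing distributions.

The metric $\rho$ is the heat distance of [15], applied to shape matrices. Note that
$$
W_{\rm cen}\le W_\rho,\qquad W_{\rm sh}\le W_\rho^2.\tag{2.1}
$$

### 2.2. Estimation strategy

We use an $\mathbb L^2$ contrast, as in [2, 8], and smooth it with a fixed kernel, as in [4, 18]. With $K(x)=e^{-\|x\|^2}$, let $\hat G_n$ be a measurable minimizer over $\mathcal G_k$ of
$$
\gamma_n(G)=\Big\|K*f_G-\frac1n\sum_{i=1}^nK(\cdot-X_i)\Big\|_2^2 .
$$
Under Assumption $(\mathbf H_A)$ below, it exists by continuity and compactness.

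**Proposition 2.1.** *For every $G^\star\in\mathcal G_k$,*
$$
\mathbb E\,\|K*(f_{\hat G_n}-f_{G^\star})\|_2^2\le4\|K\|_2^2/n .
$$

*Proof.* By the triangle inequality and minimality, the squared norm is at most $4\gamma_n(G^\star)$. The variable $\gamma_n(G^\star)$ is the squared norm of an average of $n$ independent centered vectors, each with second moment at most $\|K\|_2^2$. ∎

## 3. Estimation of the mixing distribution

### 3.1. Baseline assumptions

**Assumption $(\mathbf H_A)$.** *The spherical densities $\phi_\tau$ are defined for $\tau$ in a neighborhood of $T$, and $\tau\mapsto\phi_\tau$ is real-analytic with values in $\mathbb L^1(\mathbb R^d)$.*

This assumption is empty when the baseline is known.

Let $\mathcal S\subset\mathcal D'$ be the linear span of the functions $u\mapsto\psi_\tau(\sigma u)$, for $\sigma>0$ and $\tau\in T$, together with all their derivatives in $(\sigma,\tau)$.

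**Assumption $(\mathbf H_{NG})$.** *The space $\mathcal S$ contains no nonzero exponential polynomial.*

The Gaussian, with $\psi(u)=e^{-u/2}$, violates this assumption. So do finite scale mixtures of Gaussians. The following criterion is proved in Appendix A.

**Proposition 3.1.** *Assume $(\mathbf H_A)$. Suppose that $\psi_\tau(u)$ extends holomorphically to $\tau$ in a complex neighborhood of $T$ and $u$ in a sector $|\arg u|<\gamma$, with $\gamma>\pi/2$. Suppose also that $|\psi_\tau(u)|\le e^{o(|u|)}$ uniformly there as $|u|\to\infty$. Then $(\mathbf H_{NG})$ holds.*

**Remark 3.1.** Both assumptions hold in the following cases.

- Student baselines with unknown degrees of freedom $\tau\in T\subset(0,\infty)$. Here $\psi_\tau(u)$ is proportional to $(\tau u)^{\tau/4}\mathsf K_{\tau/2}(\sqrt{\tau u})$, with $\mathsf K$ the modified Bessel function.
- Laplace and variance-gamma baselines, $\psi_\tau(u)=(1+u)^{-\tau}$, with unknown $\tau\in T\subset(0,\infty)$.
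- Stable baselines, $\psi(u)=\exp(-u^{\alpha/2})$, with known $\alpha<2$.
- Every known baseline with $\mathbb Ee^{a\|Z\|^2}<\infty$ for all $a>0$, because $|\psi(u)|\le e^{|u|/(4a)}\mathbb Ee^{a\|Z\|^2}$. This includes all compactly supported baselines.

### 3.2. Inverse inequalities and consistency rates

Throughout, we set
$$
r=\begin{cases}4k-2&\text{if }(\mathbf H_{NG})\text{ holds},\\(k+1)(2k-1)&\text{otherwise,}\end{cases}
\qquad\qquad \bar r=\frac{(r+2)(2k-1)}2 .
$$
Under $(\mathbf H_{NG})$, this gives $\bar r=2k(2k-1)$.

**Theorem 3.1.** *Let $d\ge2$ and assume $(\mathbf H_A)$. Write $\Delta=\|K*(f_G-f_{G'})\|_2$. The following hold uniformly over $G,G'\in\mathcal G_k$.*

*(i) $W_\rho(G,G')^r\lesssim\Delta$.*

*(ii) Under $(\mathbf H_{NG})$, there is $0<r'<4k-2$, depending on the model, such that $W_{\rm cen}(G,G')^{r'}\lesssim\Delta$.*

*(iii) If the baseline is known, then $W_1(G,G')^{\bar r}\lesssim\Delta$.*

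By Young's inequality, $\Delta$ may be replaced by $\|f_G-f_{G'}\|_1$ or $\|f_G-f_{G'}\|_2$. This gives (1.2) and (1.3). Combining Theorem 3.1 with Proposition 2.1, (2.1) and Jensen's inequality yields the rates.

**Theorem 3.2.** *Let $d\ge2$ and assume $(\mathbf H_A)$. Uniformly over $G^\star\in\mathcal G_k$,*
$$
\mathbb E\,W_\rho(\hat G_n,G^\star)\lesssim n^{-1/(2r)},\qquad
\mathbb E\,W_{\rm sh}(\hat G_n,G^\star)\lesssim n^{-1/r}.
$$
*Under $(\mathbf H_{NG})$, there is $\delta>0$, depending on the model, such that*
$$
\mathbb E\,W_{\rm cen}(\hat G_n,G^\star)\lesssim n^{-\frac1{8k-4}-\delta}.
$$
*If the baseline is known, then $\mathbb E\,W_1(\hat G_n,G^\star)\lesssim n^{-1/(2\bar r)}$.*

## 4. Lower bounds

For one baseline $\phi=\phi_\tau$ of the family, consider the two paths of densities
$$
p_x(y)=\phi(e^{-x}y_1,e^{x}y_2,y_3,\dots,y_d),\qquad p_x(y)=\phi(y_1-x,y_2,\dots,y_d).\tag{4.1}
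$$

**Assumption $(\mathbf H_D)$.** *For some $\tau\in T$ and $x_0>0$, both paths are of class $C^{2k-1}$ in $x$ and satisfy*
$$
\int\sup_{0\le x\le x_0}|\partial_x^{2k-1}p_x(y)|^2\,\frac{dy}{p_0(y)}<\infty .
$$

Student densities satisfy this assumption, since the supremum is then $O(p_0^2)$.

**Theorem 4.1.** *Under $(\mathbf H_D)$, the minimax risk over $\mathcal G_k$ is at least of order $n^{-1/(8k-4)}$ for $W_\rho$. It is at least of order $n^{-1/(4k-2)}$ for $W_{\rm sh}$ and for $W_{\rm cen}$.*

Thus, under $(\mathbf H_A)$, $(\mathbf H_{NG})$ and $(\mathbf H_D)$,
$$
\inf_{\hat G}\sup_{G\in\mathcal G_k}\mathbb E\,W_\rho(\hat G,G)\asymp n^{-\frac1{8k-4}},\qquad
\inf_{\hat G}\sup_{G\in\mathcal G_k}\mathbb E\,W_{\rm sh}(\hat G,G)\asymp n^{-\frac1{4k-2}} .
$$
These two lower bounds use mixtures whose centers, scales and radial parameters are known. Not knowing those quantities therefore does not change the rate for the shape matrices.

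## 5. Discussion

### 5.1. Related work on distance inequalities

In [8, Section 5.1] it is suggested that the exponent typically counts the unknown parameters. Here the exponents depend neither on $d$ nor on the number $q$ of radial parameters. They count how many angular modes a cluster of components can cancel.

Under $(\mathbf H_{NG})$, the rate for the centers beats the Gaussian minimax rate of [15] by a power of $n$. The Gaussian analysis bounds sign changes of solutions of the heat equation. That tool is not available for a general baseline, and we use rotational symmetry instead. This is where $d\ge2$ enters. The uniform example of the introduction satisfies $(\mathbf H_{NG})$, so all three parts of Theorem 3.1 are false for $d=1$.

### 5.2. What remains open

We do not determine the exact rate for the centers alone. Under the three assumptions, the best exponent $r'$ lies in $[2k-1,4k-2)$. We do not claim that $(k+1)(2k-1)$ or $\bar r$ is optimal, and neither is for the Gaussian. The constants come from a compactness argument and are not effective. The computation of $\hat G_n$ is not addressed.

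## 6. Proofs of the upper bounds

### 6.1. Reduction to analytic arcs

Put $D=\|K*(f_G-f_{G'})\|_{\mathbb L^2([-1,1]^d)}$, so that $D\le\Delta$. An *arc* is a pair $(G,G')\in\mathcal G_k^2$ whose weights and atoms are real-analytic functions of $\epsilon\in[0,\epsilon_0)$. Along an arc we write
$$
G-G'=\sum_{j\in I}c_j\delta_{\theta_j},\qquad I=\{1,\dots,N\},\quad N=2k .
$$
For a function $a(\epsilon)$, set $\operatorname{ord}a=\sup\{x:a=O(\epsilon^x)\}$. For a formal series, $\operatorname{ord}$ is the index of its first nonzero coefficient.

The next lemma is a standard form of the Łojasiewicz inequality.

**Lemma 6.1.** *Let $W$ be $W_\rho$, $W_{\rm cen}$ or $W_1$, and let $s>0$. If $\operatorname{ord}D\le s\operatorname{ord}W$ on every arc, then $W^s\lesssim D$. If the inequality is also strict whenever $0<\operatorname{ord}W<\infty$, then $W^{s'}\lesssim D$ for some $0<s'<s$.*

*Proof.* With $A=(\sigma V)^{1/2}$, we have
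$$
K*f_\theta(x)=\int K(x-\mu-Az)\phi_\tau(z)\,dz .
$$
For complex $(\mu,A)$ close to a real value, the holomorphic extension of $K(x-\mu-Az)$ is bounded uniformly in $x\in[-1,1]^d$ and $z\in\mathbb R^d$. Together with $(\mathbf H_A)$, this shows that $D^2$ is analytic in the weights and atoms. The function $W$ is continuous and semialgebraic.

Hence $\kappa(t)=\min\{D:W\ge t\}$ is globally subanalytic. It is positive for $t>0$, by the hypothesis applied to constant arcs. We use two facts from [7]: globally subanalytic families admit globally subanalytic selections, and bounded one-variable functions of this class have convergent Puiseux expansions. So $\kappa(t)\asymp t^{s_*}$ near zero for some $s_*\ge0$. Moreover, after substituting $t=\epsilon^a$ for a suitable integer $a$, minimizers can be chosen along an arc.

On this arc, $\operatorname{ord}D=as_*$ and $\operatorname{ord}W\le a$. Thus $s_*\le s$, and $s_*<s$ under the strict hypothesis. Conclude from $D\ge\kappa(W)$. ∎

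From now on we fix an arc and put $\eta=\operatorname{ord}D$.

### 6.2. Reduction to the plane

Let
$$
F_\epsilon(\xi)=\sum_{j\in I}c_j\,e^{\mathrm i\mu_j\cdot\xi}\,\psi_{\tau_j}(\sigma_j\,\xi^\top V_j\xi).
$$
The map $\epsilon\mapsto f_G-f_{G'}$ is smooth with values in tempered distributions. Indeed, for a Schwartz function $\chi$, all derivatives of $\chi(\mu+Az)$ in $(\mu,A)$ are bounded uniformly in $z$.

Let $y$ be one of its Taylor coefficients, of order less than $\eta$. The analytic function $K*y$ vanishes on a cube, so $y=0$. Therefore the Taylor coefficients of $F_\epsilon$ of order less than $\eta$ vanish.

The same is true after restriction to any plane through the origin, with the origin removed. To see this, take $\chi\in C_c^\infty(0,\infty)$. A change of variable in each term shows that $\int\chi(t)F_\epsilon(te)\,dt$ is smooth in $\epsilon$ and in the unit vector $e$. Its Taylor coefficients of order less than $\eta$ are continuous in $e$ and vanish as distributions on the sphere. They therefore vanish for every $e$.

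Parametrize a plane by a $d\times2$ matrix $\Pi$ of rank two. The restriction of $F_\epsilon$ has the same form, with the same functions $\psi_\tau$ and with parameters
$$
\Pi^\top\mu_j,\qquad \Pi^\top V_j\Pi/\delta_j,\qquad \sigma_j\delta_j,\qquad\text{where }\delta_j=\det(\Pi^\top V_j\Pi)^{1/2}.
$$

For generic $\Pi$, the orders of all differences $\mu_i-\mu_j$ and $V_i-V_j$ are unchanged. This is clear for the centers. For the matrices, use the fact that two non-proportional quadratic forms remain non-proportional on a generic plane. If $V_i(0)\ne V_j(0)$, apply this to these two matrices. Otherwise apply it to $V_i(0)$ and the leading coefficient $S$ of $V_i-V_j$, which satisfies $\operatorname{tr}(V_i(0)^{-1}S)=0$.

The orders of $\|V_i-V_j\|+|\sigma_i-\sigma_j|$ are then unchanged as well, and so are those of our losses. **We may therefore assume $d=2$.** All we retain about $\eta$ is that the Taylor coefficients of $F_\epsilon$ of order less than $\eta$ vanish on $\mathbb R^2\setminus\{0\}$.

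### 6.3. Angular modes

Put $\zeta=\xi_1+\mathrm i\xi_2$ and $u=\zeta\bar\zeta$. Let
$$
\mathcal N=\bigoplus_{\nu\in\mathbb Z}\zeta^\nu\mathcal D'
$$
be the space of distributions on $\mathbb R^2\setminus\{0\}$ with finitely many angular modes $\nu$. Multiplication by $\zeta$ raises the mode by one, and multiplication by $\bar\zeta=u/\zeta$ lowers it by one. The operators
$$
L_+=\zeta\partial_{\bar\zeta},\qquad L_-=\bar\zeta\partial_\zeta,\qquad L_0=\zeta\partial_\zeta-\bar\zeta\partial_{\bar\zeta}
$$
act by
$$
L_+(\zeta^\nu y)=\zeta^{\nu+2}y',\qquad L_-(\zeta^\nu y)=\zeta^{\nu-2}u(\nu y+uy'),\qquad L_0(\zeta^\nu y)=\nu\zeta^\nu y.\tag{6.1}
$$

We treat the two values of $r$ together.

- Under $(\mathbf H_{NG})$, let $\mathcal T$ be the space of exponential polynomials and put $b(m)=2m-2$.
- Otherwise, let $\mathcal T$ be the space of polynomials and put $b(m)=(m-1)(m+2)/2$.

In both cases $r=b(N)$. Also $\mathcal S\cap\mathcal T=\{0\}$, by assumption in the first case and by Lemma A.1 in the second.

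Set $\mathcal Q=\mathcal D'/\mathcal T$ and $\overline{\mathcal N}=\bigoplus_\nu\zeta^\nu\mathcal Q$. The five operators $\zeta,\bar\zeta,L_\pm,L_0$ act on $\overline{\mathcal N}$. The operator $\partial=\partial_u$ is injective on $\mathcal Q$. Under $(\mathbf H_{NG})$, so is every nonzero polynomial in $\partial$.

An affine map $g:x\mapsto\mu+Ax$ with $\det A=1$ acts on characteristic functions by $(gF)(\xi)=e^{\mathrm i\mu\cdot\xi}F(A^\top\xi)$. The five operators span the complexified Lie algebra of this action. We have
$$
F_\epsilon=\sum_jg_jR_j,\qquad g_j:x\mapsto\mu_j+V_j^{1/2}x,\qquad R_j=c_j\psi_{\tau_j}(\sigma_ju).
$$
Define
$$
\beta(i,j)=\min\Big\{\operatorname{ord}(\mu_i-\mu_j),\ \tfrac12\operatorname{ord}(V_i-V_j)\Big\}.
$$
This is the order of the $\rho$-distance between atoms $i$ and $j$. If $\beta(i,j)>0$, polar decomposition gives
$$
g_i^{-1}g_j=\exp(z\zeta-\bar z\bar\zeta)\,\exp(wL_++\bar wL_-)\,\exp(\mathrm i\alpha L_0).\tag{6.2}
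$$
Here $z,w,\alpha$ are analytic in $\epsilon$ and vanish at zero, with $|z|\asymp\|\mu_i-\mu_j\|$ and $|w|\asymp\|V_i-V_j\|$. Expanding the exponentials defines the action of (6.2) on formal series in $\overline{\mathcal N}[[\epsilon]]$.

For such a series $Y=\sum_{m,\nu}\epsilon^m\zeta^\nu Y_{m,\nu}$ and a rational $\beta\ge0$, put
$$
v_\beta(Y)=\inf\{m-\beta\nu:Y_{m,\nu}\ne0\},\qquad
\operatorname{in}_\beta Y=\sum_{m-\beta\nu=v_\beta(Y)}Y_{m,\nu}\,t^\nu .
$$
A finite infimum is attained, because $\beta$ is rational. All finite levels $\beta$ below are rational. We write $[Y]_\nu=\sum_m\epsilon^mY_{m,\nu}$.

Call $Y$ *real* if it is the class of the Taylor series of a family satisfying $\overline{F(-\xi)}=F(\xi)$. Then $Y_{m,-\nu}=(-u)^\nu\overline{Y_{m,\nu}}$ for $\nu>0$, so
$$
\operatorname{ord}[Y]_{-\nu}\ge\operatorname{ord}[Y]_\nu .\tag{6.3}
$$
In particular, when $\beta>0$, the initial form $\operatorname{in}_\beta Y$ of a real series has no negative power of $t$.

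**Lemma 6.2.** *Let $0<\beta\le\beta(i,j)$ and $g=g_i^{-1}g_j$. Let $z_{ij}$ be the coefficient of $\epsilon^\beta$ in $z$, and $w_{ij}$ that of $\epsilon^{2\beta}$ in $w$. If $v_\beta(Y)$ is finite, then*
$$
v_\beta(gY)=v_\beta(Y),\qquad \operatorname{in}_\beta(gY)=\exp(z_{ij}t+w_{ij}t^2\partial)\operatorname{in}_\beta Y.\tag{6.4}
$$
*If $Y$ is also real, then*
$$
\operatorname{ord}\big([gY]_0-[Y]_0\big)\ge v_\beta(Y)+2\beta.\tag{6.5}
$$

*Proof.* The operators $z_{ij}\epsilon^\beta\zeta$ and $w_{ij}\epsilon^{2\beta}L_+$ preserve $m-\beta\nu$. Every other term in the exponents of (6.2) strictly increases it. Together with (6.1), this gives (6.4).

By (6.3), $\operatorname{ord}[Y]_\nu\ge v_\beta(Y)+\beta|\nu|$ for every $\nu$. The rotation in (6.2) preserves these orders and leaves mode zero unchanged. Expand the other two exponentials into words in the four operators $z\zeta$, $\bar z\bar\zeta$, $wL_+$, $\bar wL_-$. Each letter raises the order in $\epsilon$ by at least $\beta$ times the size of its mode shift. So a word taking mode $\nu\ne0$ to mode zero raises the order by at least $\beta|\nu|$. A nonempty word taking mode zero to itself raises it by at least $2\beta$. This proves (6.5). ∎

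### 6.4. Separation of distant components

A *cluster* is a class of the equivalence relation $\beta(i,j)>\beta$, for some $\beta\ge0$. The clusters form a tree, a variant of the coarse-graining tree of [10]. For a cluster $C$, put
$$
\beta_C^-=\max_{i\in C,\ j\notin C}\beta(i,j),\qquad \beta_C^+=\min_{i,j\in C}\beta(i,j),
$$
with $\beta_I^-=0$ if $I$ is itself a cluster. The *top clusters* are those with $\beta_C^-=0$. The *leaves* are those with $\beta_C^+=\infty$. Each child $C'$ of $C$ satisfies $\beta_{C'}^-=\beta_C^+$.

For $i\in C$, define the real series
$$
Y_C^i=\sum_{j\in C}g_i^{-1}g_jR_j\in\overline{\mathcal N}[[\epsilon]],\qquad\text{and put}\qquad \lambda_C(\beta)=v_\beta(Y_C^i)\quad(0\le\beta\le\beta_C^+).
$$
By (6.4), $\lambda_C(\beta)$ is nonnegative and does not depend on $i$. The same is clear for $\beta=0$.

**Lemma 6.3.** *Every top cluster satisfies $\lambda_C(0)\ge\eta$.*

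*Proof.* We use Abel's method of eliminating the terms of a functional equation one at a time. Number the top clusters so that $C$ comes first. Choose an index $i_l$ in the $l$-th one, and put $h_l=g_{i_1}(0)^{-1}g_{i_l}(0)$.

Apply $g_{i_1}(0)^{-1}$ to a Taylor coefficient of $F_\epsilon$ of order less than $\eta$. This gives a relation
$$
U_1+\dots+U_p=0,\qquad U_l\in h_l\mathcal N .
$$
It suffices to show that $U_1$ vanishes in $\overline{\mathcal N}$, since an arc of affine maps starting at the identity preserves $v_0$.

The operators $H_l=h_lL_0h_l^{-1}$ are linear combinations of our five operators, so they preserve each space $h_{l'}\mathcal N$. Every element of $h_l\mathcal N$ is annihilated by a nonzero polynomial in $H_l$. Eliminating $U_2,\dots,U_p$ in turn, we find nonzero polynomials $P_l$ with
$$
P_p(H_p)\cdots P_2(H_2)\,U_1=0 .
$$
It remains to prove that $H_l-a$ is injective on $\overline{\mathcal N}$, for every $l\ge2$ and $a\in\mathbb C$.

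Suppose first that the linear part of $h_l$ is not orthogonal. The vector field part of $\mathrm iH_l$ is then a nonzero real field preserving a noncircular ellipse. Hence its $L_+$ coefficient is nonzero. Suppose next that the linear part is orthogonal. Then the translation part of $h_l$ is nonzero, and $H_l=L_0-z\zeta-\bar z\bar\zeta$ with $z\ne0$.

In either case, the part of $H_l-a$ that raises modes the most is a nonzero multiple of $L_+$ or of $\zeta$. Both are injective on $\overline{\mathcal N}$. Looking at the highest nonzero mode of an element proves the claim. ∎

### 6.5. Cancellation inside a cluster

The following result is the central step. Its algebraic ingredient is Lemma B.1.

**Proposition 6.1.** *For every cluster $C$ and every $\beta\in[\beta_C^-,\beta_C^+]$,*
$$
\eta\le\lambda_C(\beta)+r\beta.\tag{6.6}
$$

*Proof.* We begin with an elementary observation. Suppose that $\operatorname{in}_{\beta'}Y$ has a nonzero coefficient of index $\nu_0$. Then, for $0\le\beta<\beta'$,
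$$
v_\beta(Y)\le v_{\beta'}(Y)+\nu_0(\beta'-\beta),\tag{6.7}
$$
and $\operatorname{in}_\beta Y$ has no term of index greater than $\nu_0$.

We prove three statements by induction from the leaves. Statements (a) and (b) concern clusters with $Y_C^i\ne0$.

(a) For $0<\beta<\beta_C^+$, the form $\operatorname{in}_\beta Y_C^i$ is a polynomial of degree at most $b(|C|)$.

(b) For $0<\beta\le\beta_C^+$, this form has a nonzero coefficient of index at most $b(|C|)$.

(c) If $C$ is not a leaf, then $\lambda_C(\beta_C^+)$ is the minimum of $\lambda_{C'}(\beta_C^+)$ over the children $C'$ of $C$.

For a leaf, $Y_C^i=\sum_{j\in C}R_j$ has only mode zero, so (a) and (b) hold.

Otherwise, let $C_1,\dots,C_p$ be the children, choose $j_l\in C_l$, and put $\beta=\beta_C^+$. Then
$$
Y_C^i=\sum_lg_i^{-1}g_{j_l}\,Y_{C_l}^{j_l}.
$$
Let $\lambda=\min_l\lambda_{C_l}(\beta)$. There is nothing to prove if $\lambda=\infty$. If $\lambda<\infty$, then by (6.4) the terms of $Y_C^i$ with $m-\beta\nu=\lambda$ sum to
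$$
\sum_{l=1}^p\exp(z_{ij_l}t+w_{ij_l}t^2\partial)\,P_l(t).\tag{6.8}
$$
Here $P_l=\operatorname{in}_\beta Y_{C_l}^{j_l}$ if $\lambda_{C_l}(\beta)=\lambda$, and $P_l=0$ otherwise. By induction, $P_l$ is a polynomial of degree at most $b(|C_l|)$.

The pairs $(z_{ij_l},w_{ij_l})$ are distinct. Indeed, (6.4) shows that these pairs add under composition, and $\beta(j_l,j_{l'})=\beta$ for $l\ne l'$.

By Lemma B.1, the series (6.8) has a nonzero coefficient of index at most
$$
\sum_lb(|C_l|)+b(p)\le b(|C|).
$$
The last inequality holds because $x\mapsto b(x+1)$ is superadditive on $\mathbb N$, and $\sum_l(|C_l|-1)+(p-1)=|C|-1$. This proves (c), and (b) at $\beta_C^+$. The initial observation and (6.3) then give (a), and hence (b) at the smaller levels.

Finally, follow the path from a top cluster down to $C$. Along each cluster apply (b) and (6.7), and at each branching apply (c). Since $b(|C'|)\le r$ for every cluster $C'$, Lemma 6.3 gives (6.6). ∎

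### 6.6. Proof of Theorem 3.1

For a cluster $C$, define
$$
c(C)=\sum_{j\in C}c_j,\qquad R_C=\sum_{j\in C}R_j\in\mathcal Q[[\epsilon]],\qquad \omega_C=\lambda_C(\beta_C^-)+2\beta_C^- .
$$
Put $\omega=\min_C\omega_C$.

Before passing to the quotient, the Taylor coefficients of $R_C$ lie in $\mathcal S$. Since $\mathcal S\cap\mathcal T=\{0\}$, the quotient does not change the order of $R_C$. The functional $\ell$ of Lemma A.1 maps these coefficients to those of $c(C)$. Therefore
$$
\operatorname{ord}c(C)\ge\operatorname{ord}R_C .\tag{6.9}
$$

For a leaf, $[Y_C^i]_0=R_C$. Applying (6.5) at each branching gives, by induction,
$$
\operatorname{ord}\big([Y_C^i]_0-R_C\big)\ge\min_{C'\subsetneq C}\omega_{C'} .
$$
Also $\operatorname{ord}[Y_C^i]_0\ge\lambda_C(\beta)$ by definition. Hence, for $\beta\in[\beta_C^-,\beta_C^+]$,
$$
\operatorname{ord}R_C\ge\min\Big\{\lambda_C(\beta),\ \min_{C'\subsetneq C}\omega_{C'}\Big\}.\tag{6.10}
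$$

**Point (i).** Couple $G$ and $G'$ by matching as much mass as possible within each cluster, starting from the leaves. The mass left unmatched in $C$ is $|c(C)|$. The mass matched next, at the parent of $C$, moves a $\rho$-distance $O(\epsilon^{\beta_C^-})$. For top clusters this distance is $O(1)$. Thus
$$
W_\rho^2\lesssim\sum_C|c(C)|\,\epsilon^{2\beta_C^-}.
$$
By (6.9) and (6.10) with $\beta=\beta_C^-$, each term has order at least $\omega$. So $2\operatorname{ord}W_\rho\ge\omega$.

Let $C$ attain $\omega$. Since $\lambda_C\ge0$ and $r\ge2$, Proposition 6.1 gives
$$
\eta\le\lambda_C(\beta_C^-)+r\beta_C^-\le\frac r2\,\omega\le r\operatorname{ord}W_\rho .\tag{6.11}
$$
Lemma 6.1 concludes the proof.

**Point (ii).** Assume $(\mathbf H_{NG})$. By (2.1) and (6.11), $\eta\le r\operatorname{ord}W_{\rm cen}$ on every arc. Suppose that equality holds on an arc with $\beta:=\operatorname{ord}W_{\rm cen}\in(0,\infty)$.

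Every inequality in (6.11) is then an equality. Since $r>2$, this forces $\lambda_C(\beta_C^-)=0$ and $\beta_C^-=\beta$. Each strict ancestor $C'$ of $C$ spans an interval of levels of positive length. On that interval the slope in (6.7) is at most $b(|C'|)$, which is less than $r$ unless $C'=I$. So $I$ is the parent of $C$, and $\beta_I^+=\beta$.

Because $\operatorname{ord}W_{\rm cen}=\beta$, two centers differ at order exactly $\beta$. Hence at least two of the numbers $z_{ij_l}$ in (6.8), written for the cluster $I$, are distinct. Lemma B.1(ii) now gives a nonzero coefficient of index at most $r-1$. It follows that $\eta\le(r-1)\beta$, a contradiction. The strict part of Lemma 6.1 applies.

**Point (iii).** Let the baseline be known. We may assume $\eta>0$. Take a rational $\beta$ with $0<\beta\le\eta/(r+2)$, and let $B$ be a class of the relation $\beta(i,j)>\beta$.

By (6.6), $\lambda_B(\beta)\ge2\beta$. Every strict subcluster $C'$ has $\omega_{C'}\ge2\beta_{C'}^-\ge2\beta$. So (6.10) gives $\operatorname{ord}R_B\ge2\beta$.

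The Taylor coefficients of $\sum_{j\in B}c_j\delta_{\sigma_j}$ are finitely supported distributions in $\sigma$. By Lemma A.2, those of order less than $2\beta$ vanish. Hence
$$
\sum_{j\in B}c_j\sigma_j^a=O(\epsilon^{2\beta}),\qquad 0\le a\le N-1 .\tag{6.12}
$$

We pass from moments to a transportation bound by interpolation, in the spirit of [19]. Let $\chi$ be a 1-Lipschitz function of $\sigma$, bounded by a fixed constant. Mollify it at a scale $s\le1$, which changes it by $O(s)$. Interpolate the result at the distinct points $\sigma_j$, $j\in B$. Its divided differences of order at most $N-1$ are $O(s^{-(N-2)})$, and so are the coefficients of the interpolating polynomial. By (6.12),
$$
\Big|\sum_{j\in B}c_j\chi(\sigma_j)\Big|\lesssim s+\epsilon^{2\beta}s^{-(N-2)} .
$$
Choose $s=\epsilon^{2\beta/(N-1)}$. Within $B$, the pairs $(\mu_j,V_j)$ differ by $O(\epsilon^\beta)$. Summing over $B$ and using Kantorovich duality, we get
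$$
W_1\lesssim\epsilon^\beta+\epsilon^{2\beta/(N-1)} .
$$
As $N\ge4$, this gives $\operatorname{ord}W_1\ge2\beta/(N-1)$. Taking the supremum over admissible $\beta$ yields $\eta\le\bar r\operatorname{ord}W_1$. Lemma 6.1 concludes the proof. ∎

## Appendix A. Technical results

**Lemma A.1.** *Assume $(\mathbf H_A)$. There is a linear functional $\ell$ on $\mathcal S$ that equals one on each $\psi_\tau(\sigma\,\cdot)$ and vanishes on all their derivatives of positive order in $(\sigma,\tau)$. Moreover, $\mathcal S$ contains no nonzero polynomial.*

*Proof.* Each $\partial_\tau^\alpha\psi_\tau$ is the radial Fourier transform of an integrable function. It is therefore bounded and continuous, and it tends to zero at infinity. Its value at zero is one if $\alpha=0$, and zero otherwise.

On $\psi_\tau(\sigma u)$, the operator $\sigma\partial_\sigma$ acts as $u\partial_u$, which commutes with dilations. So for $y\in\mathcal S$, the dilates $y(x\,\cdot)$ converge in $\mathcal D'$ to a constant as $x\to0$, and to zero as $x\to\infty$. The first limit defines $\ell(y)$. The second excludes nonzero polynomials. ∎

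**Lemma A.2.** *For a fixed baseline $\psi$, the distributions $\partial_\sigma^a[\psi(\sigma\,\cdot)]$, with $\sigma>0$ and $a\ge0$, are linearly independent.*

*Proof.* Put $\Psi(x)=\psi(e^x)$. This bounded continuous function has limit $1$ at $-\infty$ and limit $0$ at $+\infty$.

A nontrivial relation reads $\sum_lP_l(\partial_x)\Psi(x+\log\sigma_l)=0$. The Fourier transform of $\Psi$ is then supported on the real zeros of a nonzero exponential polynomial, which form a discrete set. The same holds for $\Psi_1=\Psi(\cdot+1)-\Psi$, which tends to zero at both ends.

Convolve $\Psi_1$ with a Schwartz function whose Fourier transform isolates one point of this set. The result has the form $e^{\mathrm iax}P(x)$ with $P$ a polynomial, and it tends to zero at infinity. So it vanishes. Hence $\Psi_1=0$ and $\Psi$ is periodic, which contradicts its limits. ∎

*Proof of Proposition 3.1.* By Cauchy's estimates, every $y\in\mathcal S$ is holomorphic and bounded by $e^{o(|u|)}$ in a slightly smaller sector, still of opening greater than $\pi$.

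Suppose that $y=\sum_lP_l(u)e^{a_lu}$, with distinct $a_l$, nonzero $P_l$, and some $a_l\ne0$. The sector meets every open half-plane bounded by a line through the origin. It therefore contains a ray along which $\max_l\operatorname{Re}(a_lu)$ is positive and is attained by a single index. Along this ray $y$ grows exponentially, which is impossible. So $y$ is a polynomial, and $y=0$ by Lemma A.1. ∎

## Appendix B. Order of vanishing of Gaussian sums

Part (i) below rests on the classical Wronskian argument; see [17]. Part (ii) replaces the sign-change bounds used for Gaussian mixtures.

**Lemma B.1.** *Let $(z_l,w_l)\in\mathbb C^2$, $1\le l\le p$, be distinct pairs, and let $p'$ be the number of distinct $z_l$. Let $P_l\in\mathcal Q[t]$ have degrees at most $d_l$ and not all be zero. Then*
$$
\sum_{l=1}^p\exp(z_lt+w_lt^2\partial)\,P_l(t)
$$
*has a nonzero coefficient of index at most $J$, where*

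*(i) $J=\sum_ld_l+(p-1)(p+2)/2$, for either choice of $\mathcal T$;*

*(ii) $J=\sum_ld_l+2p-1-p'$, when $\mathcal T$ is the space of exponential polynomials.*

*In particular, $J=\sum_ld_l+b(p)$ is always admissible.*

*Proof.* Replace $\partial$ by a scalar $s$ and take complex polynomials $P_l$. The map from their coefficients to the coefficients of index $0,\dots,J$ of
$$
S(t)=\sum_lP_l(t)\,e^{z_lt+sw_lt^2}
$$
is given by a matrix $\mathsf A(s)$ with entries in $\mathbb C[s]$. We must show that $\mathsf A(\partial)$ is injective on vectors with entries in $\mathcal Q$. By Cramer's rule, each maximal minor of $\mathsf A$, evaluated at $\partial$, annihilates every vector in the kernel.

*Proof of (i).* Fix $s\ne0$, and suppose that exactly $m\ge1$ of the complex polynomials $P_l$ are nonzero. The corresponding $m$ terms of $S$ are linearly independent, since their exponents are distinct.

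Their Wronskian is an exponential times a nonzero polynomial of degree at most $\sum_ld_l+m(m-1)/2$. Replacing one column by the sum of all columns shows that the Wronskian vanishes at zero to order at least $\operatorname{ord}_tS-(m-1)$. Hence $\operatorname{ord}_tS\le J$.

So $\mathsf A(s)$ has full column rank for every $s\ne0$. Its maximal minors therefore generate an ideal $(s^a)$ of $\mathbb C[s]$, for some $a\ge0$. Since $\partial^a$ is injective on $\mathcal Q$, the claim follows.

*Proof of (ii).* Every nonzero polynomial in $\partial$ is now injective on $\mathcal Q$. It suffices to find one value of $s$ at which $\mathsf A(s)$ has full column rank.

We use a standard fact. A nonzero sum $\sum_lQ_l(x)e^{a_lx}$ vanishes at zero to order at most $\sum_l(\deg Q_l+1)-1$, because it solves a linear differential equation of order $\sum_l(\deg Q_l+1)$ with constant coefficients.

For each value $z$ taken by the $z_l$, put
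$$
\mathcal V_z=\Big\{\sum_{l:z_l=z}P_l(t)e^{w_lt^2}:\ \deg P_l\le d_l\Big\},\qquad J_z=\sum_{l:z_l=z}(d_l+2)-2 .
$$
The $w_l$ appearing here are distinct. Apply the standard fact, in the variable $x=t^2$, to the even part of an element of $\mathcal V_z$ and to its odd part divided by $t$. A nonzero even part has order at most $J_z$. A nonzero odd part has order at most $\sum_{l:z_l=z}(d_l+1)-1\le J_z$. So every nonzero element of $\mathcal V_z$ has order at most $J_z$. Consequently, on $\mathcal V_z$, each Taylor coefficient of index greater than $J_z$ is a fixed linear combination of those of index at most $J_z$.

Suppose that $\mathsf A(a^2)$ has a nontrivial kernel for every $a\in(0,1)$. Then
$$
\sum_ze^{zt}\,y_{z,a}(at)=O(t^{J+1}),
$$
for some $y_{z,a}\in\mathcal V_z$, not all zero. Normalize so that the largest modulus among the coefficients of $y_{z,a}(at)$ of index at most $J_z$, over all $z$, equals one. By the previous paragraph, each coefficient of index greater than $J_z$ is then $O(a)$.

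Let $a\to0$ along a subsequence. We obtain polynomials $Q_z$ of degrees at most $J_z$, not all zero, with
$$
\sum_ze^{zt}Q_z(t)=O(t^{J+1}).
$$
But $\sum_z(J_z+1)-1=J$, so this contradicts the standard fact. ∎

## Appendix C. Proof of the lower bounds

We use moment matching, as in [10, 19]. Consider either path in (4.1). For small $x$ it corresponds to parameters $\theta(x)\in\Theta$, with $V=\operatorname{diag}(e^{2x},e^{-2x},1,\dots,1)$ in the first case and $\mu=(x,0,\dots,0)$ in the second. Put
$$
G=2^{2-2k}\sum_{j\text{ even}}\binom{2k-1}j\delta_{\theta(j\epsilon)},\qquad
G'=2^{2-2k}\sum_{j\text{ odd}}\binom{2k-1}j\delta_{\theta(j\epsilon)} .
$$
Both belong to $\mathcal G_k$ for small $\epsilon$. The difference $f_G-f_{G'}$ is a multiple of a finite difference of order $2k-1$, so
$$
|f_G-f_{G'}|\le\epsilon^{2k-1}\sup_{0\le x\le x_0}|\partial_x^{2k-1}p_x|,\qquad\text{while}\qquad f_G\ge2^{2-2k}p_0 .
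$$
By $(\mathbf H_D)$, $\chi^2(f_{G'},f_G)\lesssim\epsilon^{4k-2}$. Take $\epsilon=c\,n^{-1/(4k-2)}$ with $c$ small. The two laws of the sample are then at total variation distance at most $1/2$.

The supports of $G$ and $G'$ are at a distance of order $\epsilon$ in the coordinate that varies. The first path therefore gives $W_{\rm sh}\gtrsim\epsilon$ and $W_\rho\gtrsim\epsilon^{1/2}$. The second gives $W_{\rm cen}\gtrsim\epsilon$. Each loss satisfies the triangle inequality, so Le Cam's two-point lemma proves Theorem 4.1. ∎
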